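# Recycling Intermediate States to Learn a Covariance Matrix from Few Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the mass matrix of Hamiltonian Monte Carlo (HMC) calls for an estimate of the target covariance. In dimension $d$, an empirical covariance of trajectory end points needs more than $d$ iterations. We ask what is needed when the intermediate states are recycled, and answer for exact dynamics on smooth log-concave targets. Up to logarithms, it suffices to run as many long trajectories as there are principal components oscillating at a common frequency. This is sharp for Gaussian targets, and for a class of non-Gaussian posteriors it amounts to polylogarithmically many iterations. We also determine the least total integration time. Up to logarithms, it equals the sum of the principal standard deviations, for every such target. No path length rule and no weighting of intermediate states can do better, and a heavy-tailed path length attains the bound.

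## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is the default sampler in much of Bayesian computation. Its efficiency depends on a mass matrix, usually set to the inverse of a covariance matrix estimated in a tuning phase. That phase must run on the untuned problem and can therefore be expensive.

Let $\pi\propto e^{-V}$ be a target on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$ and principal standard deviations $\sigma_1\ge\dots\ge\sigma_d$. With the identity mass matrix, an HMC iteration draws $p\sim\mathcal N(0,I)$ and follows

$$\dot\theta=p,\qquad \dot p=-\nabla V(\theta) \tag{1.1}$$

for a path length $\tau$. We call a probability measure $\hat\pi$ *$\varepsilon$-accurate* if

$$(1-\varepsilon)\Sigma\preceq\operatorname{Cov}(\hat\pi)\preceq(1+\varepsilon)\Sigma .$$

This relative accuracy in every direction is what a mass matrix requires.

Nishimura and Dunson (2020) showed that the states along a trajectory can be *recycled* as draws from $\pi$, and found in experiments that this improves mass matrix tuning. Their theory does not quantify the improvement. There is room for a large one, since $d$ end points always have a singular covariance, whereas a single trajectory can span $\mathbb R^d$. If every intermediate state is kept, how many trajectories, and how much integration time, does it take to learn $\Sigma$? Ignoring logarithms, we obtain the following answers.

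* The number of long trajectories needed is at most $\rho/\varepsilon^2$, where $\rho\in[1,d]$ counts overlapping frequencies (Theorem 1). For a Brownian bridge prior and a concave Lipschitz log-likelihood, $\rho$ grows at most logarithmically in $d$ (Section 5.1).
* Every HMC variant, including the no-U-turn sampler (NUTS), needs total integration time at least $S=\sigma_1+\dots+\sigma_d$, however it recycles (Theorem 3).
* Time $S/\varepsilon^2$ suffices for every smooth log-concave target (Theorem 4).

The closest earlier work is that of Kook and Zhang (2024), who use the matrix inequality of Neeman et al. (2024). For log-concave targets they obtain $\varepsilon$-accuracy from $\tilde O(d/\varepsilon^2)$ steps of a chain with constant spectral gap, where $\tilde O$ hides logarithms. Randomized HMC (Bou-Rabee and Sanz-Serna, 2017) relaxes in time $\tilde O(\sigma_1)$ (Lu and Wang, 2022; Klartag, 2023), so this approach gives integration time $\tilde O(d\sigma_1/\varepsilon^2)$. Our bounds replace $d$ by $\rho$ and $d\sigma_1$ by $S$. Each is an improvement by a factor of up to $d$.

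Hird et al. (2026) and Nakakita (2026) also analyze covariance estimation from Markov chain iterates. Hofgard and Lindsey (2026) and Liu et al. (2026) give multistage preconditioning algorithms and count oracle queries. Their results are not comparable with ours, because we study one tuning window with a fixed mass matrix and solve (1.1) exactly.

## 2. Recycled Covariance Estimator

Throughout, $V$ is smooth and convex, with no bounds assumed on its derivatives. Chains start from $\pi$. A start with density at most $w$ relative to $\pi$ multiplies failure probabilities by at most $w$.

The dynamics commute with translations and rotations, so in the analysis we take $\pi$ to have mean zero and $\Sigma=\operatorname{diag}(\sigma_j^2)$. The algorithms do not know this basis. For $\varepsilon,\delta\in(0,1)$, put

$$\omega_j=1/\sigma_j,\qquad y=\Sigma^{-1/2}\theta,\qquad \tilde y=(1,y)\in\mathbb R^{d+1},\qquad q=\log\frac{8d}{\varepsilon\delta}.$$

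We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_s$ for the $L^s$ norm, $C_P$ for the Poincaré constant of $\pi$, and $C$ for universal constants. We use the standard moment bound for log-concave laws,

$$\|\langle u,y\rangle\|_s\le Cs|u|,\qquad s\ge1. \tag{2.1}$$

The following is the exact-dynamics form of the estimator in Theorem 2 of Nishimura and Dunson (2020).

**Algorithm 1 (Recycled covariance estimator).** Fix $r>0$. For $i=1,\dots,N$:

1. Independently draw $p^{(i)}\sim\mathcal N(0,I)$ and an exponential path length $\tau_i$ with mean $r$.
2. Solve (1.1) from $(\theta^{(i)},p^{(i)})$ to obtain $\theta_i(t)$, and set $\theta^{(i+1)}=\theta_i(\tau_i)$.

Return the probability measure $\hat\pi\propto\sum_i\int_0^{\tau_i}\delta_{\theta_i(t)}\,dt$.

For a Gaussian target, coordinate $j$ oscillates at frequency $\omega_j$. In general it also feels the *residual force* $R_j=\partial_jV-\omega_j^2\theta_j$. This force and the finite path length both blur the frequency. Define the *line widths* and the *overlap number* by

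$$\gamma_j=\frac1r+\|R_j\|_{2q},\qquad \rho=\sup_{\xi\in\mathbb R}\sum_{j=1}^d\frac{\gamma_j^2}{\gamma_j^2+(\xi-\omega_j)^2}. \tag{2.2}$$

A term with $\gamma_j=\infty$ is read as $1$. Always $1\le\rho\le d$.

**Theorem 1.** *The output of Algorithm 1 is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

$$N\ge C\Big(1+\frac{C_P}{r^2}\Big)\frac{\rho\,q^4}{\varepsilon^2}.$$

Since $C_P\le C\sigma_1^2\log d$ (Klartag, 2023), the factor in parentheses is at most logarithmic once $r\ge\sigma_1$. The theorem does not require trajectories to stay close to those of a Gaussian approximation. It follows from a general result in the next section, and Section 5 examines its sharpness.

## 3. Theory Behind the Estimator

Consider one trajectory $\theta(t)$, $0\le t\le\tau$, started from $\pi\times\mathcal N(0,I)$ with $\tau$ independent of the start. Let $P$ be the HMC transition operator on $L^2(\pi)$, and let

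$$\mathcal D(f)=\langle f,(1-P)f\rangle=\tfrac12\,\mathbb E|f(\theta(\tau))-f(\theta(0))|^2 .$$

For vector-valued $f$ we sum over coordinates. Write $P_r$ and $\mathcal D_r$ when $\tau$ is exponential with mean $r$. The next lemma is proved in Appendix A.

**Lemma 1.** *The operator $P_r$ is self-adjoint and nonnegative, and $\mathcal D_r(f)$ is nondecreasing in $r$. If $X\sim\pi$ and $Z\sim\mathcal N(0,I)$ are independent, then for $f\in L^2(\pi)$,*

$$\operatorname{Var}_\pi f\le3(1+C_P/r^2)\,\mathcal D_r(f),\qquad \mathbb E\operatorname{Var}(f(X)\mid X+rZ)\le6\,\mathcal D_r(f).$$

Now let the path lengths be i.i.d. from any mixture of exponential laws. Attach to each trajectory, by a fixed rule, a finite measure $\mu$ with $\mathbb E\mu=\pi$. The matrix $W=\int\tilde y\tilde y^{\mathsf T}d\mu$ then has mean $I$.

**Theorem 2.** *Suppose $W=W'+W''$, where both terms are positive semidefinite functions of the trajectory, and that for some $b\ge1$:*

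*(a) $\|W'\|\le b$ and $\mathbb E\operatorname{tr}W''\le\varepsilon\delta/12$;*

*(b) for every mean-zero $\psi\in L^2(\pi;\mathbb R^{d+1})$, and for both $X=\theta(0)$ and $X=\theta(\tau)$,*

$$\|\psi\|_2^2\le b\,\mathcal D(\psi),\qquad \mathbb E[\psi(X)^{\mathsf T}W'\psi(X)]\le b\,\mathcal D(\psi).$$

*Then $\hat\pi\propto\sum_{i\le N}\mu_i$ is $\varepsilon$-accurate with probability at least $1-\delta$ whenever $N\ge Cbq/\varepsilon^2$.*

*Proof.* We follow the transfer operator method of Garg et al. (2018), using (b) where they use a spectral gap alone. Their Theorem 1.5 gives a fixed probability measure $\mu_0$ on the unit circle such that, for all Hermitian $F_1,\dots,F_N$,

$$\log\operatorname{tr}\exp\Big(2\sum_iF_i\Big)\le c_0\int\log\big\|e^{zF_1}\cdots e^{zF_N}\big\|_{\rm F}^2\,\mu_0(dz). \tag{3.1}$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm and $c_0$ is the number $4/\pi<2$.

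Assume first that $W''=0$. Put $n=d+1$ and $F=W-I$, so that $\|F\|\le b$ and $\mathbb EF^2\preceq\mathbb EW^2\preceq bI$. Fix $z\in\mathbb C$ with $|z|=\lambda\le1/(16b)$, and define

$$G=zF\otimes I+\bar z\,I\otimes F,\qquad K\Psi(x)=\mathbb E\big[e^G\Psi(\theta(\tau))\mid\theta(0)=x\big]$$

on $L^2(\pi;\mathbb C^n\otimes\mathbb C^n)$. With $\mathbf 1=\sum_ke_k\otimes e_k$, the Markov property gives

$$\mathbb E\big\|e^{zF_1}\cdots e^{zF_N}\big\|_{\rm F}^2=\langle\mathbf 1,K^N\mathbf 1\rangle\le n\|K\|^N. \tag{3.2}$$

To bound $\|K\|$, take unit vectors $\Psi=a+\psi$ and $\Psi'=a'+\psi'$, with $a,a'$ constant and $\psi,\psi'$ of mean zero. Write $D=\mathcal D(\psi)$ and $D'=\mathcal D(\psi')$. Since $P$ is nonnegative,

$$|\langle\Psi,P\Psi'\rangle|\le1-(D+D')/2 .$$

It remains to bound $\mathbb E\langle\Psi(\theta(0)),(e^G-I)\Psi'(\theta(\tau))\rangle$. Let $H=(W+I)\otimes I+I\otimes(W+I)$. The matrices $G$ and $H$ have a common orthonormal eigenbasis, and corresponding eigenvalues $g,\eta$ satisfy $|g|\le\min(1,\lambda\eta)$. For $|g|\le1$ we have $|e^g-1|\le2|g|$ and $|e^g-1-g|\le|g|^2$. In particular,

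$$|\langle v,(e^G-I)v'\rangle|\le2\lambda\langle v,Hv\rangle^{1/2}\langle v',Hv'\rangle^{1/2}.$$

We have $\mathbb EH=4I$. Applying (b) to the real and imaginary parts of the rows and columns of $\psi$ gives $\mathbb E\langle\psi(X),H\psi(X)\rangle\le4bD$ at either end point, and likewise for $\psi'$. Cauchy–Schwarz now bounds the four terms.

* The $(a,a')$ term is at most $\|\mathbb EG^*G\|\le4\lambda^2b$, because $\mathbb EG=0$.
* The $(\psi,a')$ term is at most $8\lambda\sqrt{bD}\le64\lambda^2b+D/4$. The $(a,\psi')$ term is similar.
* The $(\psi,\psi')$ term is at most $8\lambda b\sqrt{DD'}\le(D+D')/4$.

Hence $\|K\|\le1+132\lambda^2b$. Apply (3.1) to the matrices $\lambda F_i$ and to $-\lambda F_i$, followed by Jensen's inequality, (3.2) and Markov's inequality. For $0<x\le1$, the choice $\lambda=x/(264b)$ gives

$$\mathbb P\Big(\Big\|\frac1N\sum_iW_i-I\Big\|\ge x\Big)\le2n\exp\Big(-\frac{Nx^2}{528b}\Big). \tag{3.3}$$

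In general, this argument applies to $W'+\mathbb EW''$ with $2b$ in place of $b$. Take $x=\varepsilon/6$, so that the resulting probability is at most $\delta/2$. By (a) and Markov's inequality, $N^{-1}\sum_iW_i''-\mathbb EW''$ has norm at most $\varepsilon/6$ with probability at least $1-\delta/2$. Thus $M=N^{-1}\sum_iW_i$ satisfies $\|M-I\|\le\varepsilon/3$ with probability at least $1-\delta$.

On this event, let $M_{00}$ be the first diagonal entry of $M$. For a unit vector $u$,

$$M_{00}\operatorname{Var}_{\hat\pi}\langle u,y\rangle=\min_{t\in\mathbb R}\,(t,u)^{\mathsf T}M(t,u).$$

Both $M_{00}$ and the right side lie in $[1-\varepsilon/3,1+\varepsilon/3]$, so the variance lies in $[1-\varepsilon,1+\varepsilon]$. ∎

For a single draw, $\|W\|$ is of order $d$. For a whole trajectory it can be much smaller. The next lemma extends the classical upper bound for nonharmonic Fourier sums (Ingham, 1936) to forced oscillators.

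**Lemma 2.** *Along any solution of (1.1), put $c_j=y_j+\mathrm ip_j$ and*

$$E_j=\int_0^\tau\Big(|c_j|^2+\frac{R_j^2}{\gamma_j^2}\Big)dt+\frac{|c_j(0)|^2+|c_j(\tau)|^2}{\gamma_j}.$$

*Then $\big\|\int_0^\tau yy^{\mathsf T}dt\big\|\le\rho\max_jE_j$.*

*Proof.* We may take the $\gamma_j$ finite and pass to the limit. Equation (1.1) reads $\dot c_j=-\mathrm i\omega_jc_j-\mathrm iR_j$. Therefore $a_j(t)=e^{\mathrm i\omega_jt}c_j(t)$ satisfies $|\dot a_j|=|R_j|$. Extend $a_j$ continuously to $\mathbb R$ by exponential decay at rate $\gamma_j$ outside $[0,\tau]$. With the unitary Fourier transform,

$$\int(1+\zeta^2/\gamma_j^2)|\hat a_j(\zeta)|^2d\zeta=\int\big(|a_j|^2+|\dot a_j|^2/\gamma_j^2\big)dt=E_j.$$

Let $g$ be a real function supported on $[0,\tau]$ with $\int g^2=1$. Parseval's identity and Cauchy–Schwarz give

$$\Big(\int y_jg\Big)^2\le\Big|\int\hat a_j(\omega_j-\xi)\hat g(\xi)\,d\xi\Big|^2\le E_j\int\frac{\gamma_j^2\,|\hat g(\xi)|^2}{\gamma_j^2+(\xi-\omega_j)^2}\,d\xi .$$

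The sum over $j$ is at most $\rho\max_jE_j$. The supremum over $g$ of $\sum_j(\int y_jg)^2$ is the operator norm in question. ∎

*Proof of Theorem 1.* Here $W=r^{-1}\int_0^\tau\tilde y\tilde y^{\mathsf T}dt$, and Lemma 2 gives $\|W\|\le(\tau+\rho\max_jE_j)/r$. The flow preserves $\pi\times\mathcal N(0,I)$. By (2.1), (2.2) and Minkowski's inequality, the $L^q$ norm of $E_j$ given $\tau$ is at most $Cq^2(\tau+r)$. Since $\|\tau\|_q\le qr$ and $d^{1/q}\le e$, the $L^q$ norm of $\|W\|$ is at most $b_0=Cq^3\rho$.

Let $W'=W\,1\{\|W\|\le e^\kappa b_0\}$. The excluded event has probability at most $e^{-\kappa q}$, and $\|\operatorname{tr}W\|_2\le Cd$. Thus

$$\mathbb E\operatorname{tr}W''\le Cde^{-\kappa q/2}\le\varepsilon\delta/12$$

for a large universal $\kappa$. By Lemma 1, Theorem 2 applies with $b=3e^\kappa b_0(1+C_P/r^2)$. ∎

## 4. Optimal Integration Time

We now count integration time and allow the path lengths to be chosen freely. By a *Hamiltonian sampler* we mean any random sequence of solutions $\theta_i(t)$ of (1.1), $i=1,\dots,N$, simulated on random compact intervals $J_i\ni0$, such that:

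* each initial condition has marginal law $\pi\times\mathcal N(0,I)$;
* each trajectory after the first starts at a position on the simulated part of the previous one.

The intervals may depend on the trajectories in any way. The definition covers partial momentum refreshment and exact-dynamics NUTS (Hoffman and Gelman, 2014), including its discarded subtrees. The total time is $T=\sum_i|J_i|$. Recall that $S=\sum_j\sigma_j$.

**Theorem 3.** *For any Hamiltonian sampler, the following holds with probability at least $1-\delta$. If some probability measure supported on the simulated trajectories is $\frac12$-accurate, then*

$$T\ge\frac{S}{C\big(\log d+\sqrt{\log(2N/\delta)}\big)}.$$

The measure may be chosen after seeing the trajectories, and with knowledge of $\Sigma$.

*Proof.* We first show that a curve of length $\ell$ in $\mathbb R^k$ lies in a slab of width at most $C\ell/k^{3/2}$. This is a variant of an estimate of Nazarov (see Ghomi and Wenk, 2024), and we include the argument.

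The case $k=1$ is trivial. Otherwise cut the curve into $n=\lfloor k/2\rfloor$ arcs of equal length. The orthogonal complement of their chords has dimension $m\ge n$. Let $g$ be a standard Gaussian vector in this complement, and let $v_i(g)$ be the total variation of $\langle g,\cdot\rangle$ along arc $i$.

Each $v_i$ is a seminorm with mean at most $\ell/n$. So $\{v_i\le4\ell/n\}$ is a symmetric convex set of probability at least $3/4$. Such sets are positively correlated under a centered Gaussian law (Royen, 2014), so their intersection has probability at least $(3/4)^m$. On the other hand,

$$\mathbb P(|g|^2\le m/4)\le(e^{3/4}/4)^{m/2}<(3/4)^m.$$

Choose $g$ in the intersection with $|g|^2>m/4$. The function $\langle g/|g|,\cdot\rangle$ has the same value at all arc end points and has variation at most $8\ell/(n\sqrt m)$ on each arc. This gives the slab.

Next we bound lengths. Let $p_{[k]}$ denote the first $k$ momentum coordinates. The maximal ergodic inequality (Wiener, 1939) states that, for a measure-preserving flow and $\phi\ge0$,

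$$\mathbb P\Big(\sup_{t>0}\frac1t\int_0^t\phi(z_s)\,ds>\lambda\Big)\le\frac{\mathbb E\phi}\lambda .$$

Take $\phi=\exp(|p_{[k]}|^2/4)$, whose mean is $2^{k/2}$, and $\lambda=2^{3k/2}\cdot2N/\delta$. Use a union bound over $k$, $i$ and the two time directions, and then Jensen's inequality. With probability at least $1-\delta$, for all $i$ and $k$, the average of $|p_{[k]}|^2$ over $J_i$ is at most $5(k+\log(2N/\delta))$.

Each trajectory starts on the previous one, so a single curve covers them all by running along each twice. Its projection onto the first $k$ coordinates has length at most $2T\sqrt{5(k+\log(2N/\delta))}$. A $\frac12$-accurate measure has variance at least $\sigma_k^2/2$ in every unit direction of that subspace. The slab bound therefore forces

$$\sigma_k\le CT\Big(\frac1k+\frac{\sqrt{\log(2N/\delta)}}{k^{3/2}}\Big).$$

Summing over $k$ proves the theorem. ∎

Algorithm 1 can miss this bound by a factor of order $\sqrt d$ for every choice of $r$ (Section 5.2). The remedy is to spend comparable time at every dyadic scale of path lengths. We also give each trajectory the same total weight, as in the Rao-Blackwellized NUTS estimator of Nishimura and Dunson (2020).

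**Algorithm 2 (Scale-free path lengths).** Fix $h>0$ and a probability measure $\nu$ on $[0,1]$. Run HMC with i.i.d. path lengths satisfying $\mathbb P(\tau>t)=h/(h+t)$. Return

$$\hat\pi=\frac1N\sum_{i=1}^N\int_0^1\delta_{\theta_i(u\tau_i)}\,\nu(du).$$

**Theorem 4.** *If $h\le S/d$ and $Nh\ge CSq^5/\varepsilon^2$, the output of Algorithm 2 is $\varepsilon$-accurate with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*

$$T\le Nh\big(\log(1+3N/\delta)+3/\delta\big).$$

For fixed $\delta$, time $\tilde O(S/\varepsilon^2)$ therefore suffices, and an unnecessarily small $h$ affects it only through a logarithm. The key is the following inequality, proved in Appendix B.

**Lemma 3.** *Consider the path lengths of Algorithm 2 with $h\le S/d$. For each $\kappa\ge1$ there is a set $A\subset\mathbb R^d$ such that $\pi(A^c)\le Cqe^{-\kappa q}$, $|y|^2\le C_\kappa q^2d$ on $A$, and every mean-zero $\psi\in L^2(\pi;\mathbb R^d)$ satisfies*

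$$\int_A\langle y,\psi\rangle^2d\pi\le C_\kappa q^4\,\frac Sh\,\mathcal D(\psi).$$

*Here $C_\kappa$ depends only on $\kappa$. Moreover, $\operatorname{Var}_\pi f\le C(S/h)\mathcal D(f)$ for all $f\in L^2(\pi)$.*

Bounding $\langle y,\psi\rangle^2$ by $|y|^2|\psi|^2$ would lose a factor of up to $d$. The lemma avoids this because a vector field that varies slowly under HMC cannot line up with $y$.

*Proof of Theorem 4.* Put $Z_u=\theta(u\tau)$, which has law $\pi$, and

$$W'=\int_0^1 1_A(Z_u)\,\tilde y(Z_u)\tilde y(Z_u)^{\mathsf T}\,\nu(du).$$

For a large universal $\kappa$, we have $\mathbb E\operatorname{tr}W''\le Cd\,\pi(A^c)^{1/2}\le\varepsilon\delta/12$. Also $\|W'\|\le Cq^2d\le Cq^2S/h$.

The path length is exponential with random mean $\bar r=h/\mathcal E$, where $\mathcal E$ is standard exponential. Let $X$ be either end point, and let $v=u$ or $v=1-u$ accordingly. Stationarity and the monotonicity in Lemma 1 give

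$$\mathbb E|\psi(X)-\psi(Z_u)|^2=2\,\mathbb E\mathcal D_{v\bar r}(\psi)\le2\mathcal D(\psi).$$

Hence, for mean-zero $\psi$ with values in $\mathbb R^{d+1}$,

$$\mathbb E[\psi(X)^{\mathsf T}W'\psi(X)]\le2\int_A\langle\tilde y,\psi\rangle^2d\pi+Cq^2d\,\mathcal D(\psi)\le Cq^4\frac Sh\,\mathcal D(\psi).$$

The last step uses Lemma 3, whose variance bound handles the first coordinate of $\psi$. Theorem 2 now applies with $b=Cq^4S/h$.

For the time bound, put $a=3Nh/\delta$. Some $\tau_i$ exceeds $a$ with probability at most $\delta/3$. The variable $\min(\tau,a)$ has mean $h\log(1+a/h)$ and second moment at most $2ha$. By Chebyshev's inequality, the truncated sum exceeds its mean by more than $a$ with probability at most $2\delta/3$. ∎

## 5. Examples

### 5.1 Gaussian prior with a Lipschitz log-likelihood

**Corollary 1.** *Let $V(\theta)=\frac12\theta^{\mathsf T}Q\theta+U(\theta)$, where $U$ is smooth and convex with $|\nabla U|\le L$. Suppose the eigenvalues $\alpha_j$ of $Q^{1/2}$ satisfy $\alpha_1\ge1$ and $\alpha_{j+1}-\alpha_j\ge1$. Then Algorithm 1 with $r=1$ is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

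$$N\ge C(1+L)\,q^5/\varepsilon^2 .$$

The case $\alpha_j=j$ is a Brownian bridge prior, up to scale, and $U$ may come from a logistic regression. For fixed $L$, recycling reduces the required number of iterations from more than $d$ to $O(\log^5d)$.

*Proof.* Let $\Omega=\Sigma^{-1/2}$ and $y=\Omega(\theta-\mathbb E\theta)$. Integration by parts gives $\mathbb E\nabla V=0$ and $\mathbb E[\nabla V\,y^{\mathsf T}]=\Omega$. The matrix $\Gamma=\mathbb E[\nabla U\,y^{\mathsf T}]$ has norm at most $L$, and the two identities yield

$$\Omega^2=Q+\Gamma\Omega,\qquad \nabla V-\Omega y=\nabla U-\mathbb E\nabla U-\Gamma y .$$

The second expression is the residual force. By (2.1), $\gamma_j\le\gamma:=1+CqL$.

For a unit vector $v$, the first identity gives $\big||\Omega v|^2-|Q^{1/2}v|^2\big|\le L|\Omega v|$, and so $\big||\Omega v|-|Q^{1/2}v|\big|\le L$. The min–max principle implies $|\omega_j-\alpha_j|\le L\le\gamma$. Since the $\alpha_j$ are $1$-separated,

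$$\rho\le3\sup_\xi\sum_j\frac{\gamma^2}{\gamma^2+(\xi-\alpha_j)^2}\le C\gamma .$$

Finally, $\nabla^2V\succeq I$ gives $C_P\le1$. Apply Theorem 1. ∎

### 5.2 Gaussian targets

For Gaussian targets, Theorem 1 has the correct dependence on $\rho$, and no other weighting improves it.

**Proposition 1.** *Let $\pi$ be Gaussian and $N\log(4N)\le\rho/48$. With probability at least $1/2$, no probability measure on the trajectories of Algorithm 1 is $\frac12$-accurate.*

*Proof.* Put $\ell=\log(4N)$. Choose $\xi$ to maximize the size $k$ of $J=\{j:|\omega_j-\xi|\le1/(r\ell)\}$. Here $\gamma_j=1/r$, so grouping the frequencies into intervals of length $2/(r\ell)$ gives

$$\rho\le2k\sum_{m\ge0}(1+4m^2/\ell^2)^{-1}\le4k\ell .$$

Thus $k\ge12N$.

With probability at least $3/4$, all path lengths are at most $r\ell$. At the start of each trajectory, $|c_J(0)|^2$ is $\chi^2_{2k}$, and it exceeds $8k$ with probability at most $e^{-k}$. So with probability at least $1/2$, both bounds hold for every trajectory.

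On this event, write $c_j(t)=e^{-\mathrm i\xi t}e^{-\mathrm i(\omega_j-\xi)t}c_j(0)$ and expand the middle factor to second order. This places $y_J(t)$ within $|c_J(0)|/6$ of a real subspace of dimension at most $6$, one for each trajectory. The orthogonal complement of these subspaces has dimension at least $k/2$. On it, any measure on the trajectories has total variance at most $8k/36$. Some unit direction in the $y$ coordinates therefore has variance at most $4/9$. ∎

A Gaussian target also shows why Algorithm 2 uses many scales. Take $\sigma_1=d$ and $\sigma_2=\dots=\sigma_d=1$, so that $S<2d$, and run Algorithm 1. The last $d-1$ coordinates stay in the span of their initial value and the $N$ momenta. Accuracy thus requires $N\ge d-2$.

Given the path lengths, the mean squared displacement of $y_1$ from its initial value is at most $\sum_i\tau_i^2/d^2$ at all times, because $2(1-\prod_i\cos x_i)\le\sum_ix_i^2$. Hence $\mathbb E\operatorname{Var}_{\hat\pi}y_1\le2Nr^2/d^2$, and $\frac12$-accuracy with probability $1/2$ requires $Nr^2\ge d^2/8$. The two requirements give $\mathbb ET=Nr\ge d\sqrt{(d-2)/8}$ for every $r$.

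### 5.3 Skewed product targets

The residual force cannot be dropped from (2.2). Let $V(\theta)=\sum_jv(\omega_j\theta_j)$, where $e^{-v}$ is the density of the standardized logarithm of an exponential variable. Each energy $H_j=v(y_j)+p_j^2/2$ is conserved along trajectories. Since

$$\operatorname{Cov}(\log\mathcal E,\ \mathcal E-\log\mathcal E)=1-\sum_{m\ge1}m^{-2}\ne0,$$

the universal constant $c=\operatorname{Var}\mathbb E[y_j\mid H_j]$ is positive.

Split $\operatorname{Cov}_{\hat\pi}(y)$ from Algorithm 1 into its within-trajectory and between-trajectory parts. The second has rank less than $N$, so $\varepsilon$-accuracy forces the first to have trace at least $(1-\varepsilon)(d-N)$.

That trace is at most the sum over $j$ of the time averages of $(y_j-\mathbb E[y_j\mid H_j])^2$. Given the path lengths, these averages are independent, with mean $1-c$ and bounded variance. Their sum is thus at most $(1-3c/4)d$ with probability $1-O(1/d)$. On that event, accuracy $c/4$ requires $N>cd/4$, however well separated the frequencies are.

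## 6. Discussion

The value of recycling for covariance estimation depends on how path lengths are chosen. With long trajectories, it can save a factor of nearly $d$, because one trajectory resolves all the directions whose frequencies are distinct. If the path length distribution may also be redesigned, recycling saves at most logarithmic factors in the time needed for constant accuracy. Indeed, Theorem 4 allows $\nu=\delta_1$, while Theorem 3 allows every recycling rule.

We have not treated leapfrog error, so our bounds are not gradient counts. Rejections are likely to matter. In the algorithm of Nishimura and Dunson (2020), a rejected intermediate state is replaced by the starting point. A constant rejection rate then places mass of order $1/N$ on points with $|y|^2$ of order $d$. This suggests that realizing the gain in Theorem 1 will require a high acceptance rate or a different correction.

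## Appendix A. Proof of Lemma 1

The argument uses a resolvent test function and Bochner's formula, as in the hypocoercivity literature (Dolbeault et al., 2015; Lu and Wang, 2022).

The energy has compact sublevel sets, so the flow exists for all time. It acts on $L^2(\pi\times\mathcal N(0,I))$ as a unitary group $e^{\mathrm itB}$ with $B$ self-adjoint. Momentum reversal shows that $P_r$ is self-adjoint. For real $f=f(\theta)$,

$$\mathcal D_r(f)=\langle f,(1-\mathbb E\cos\tau B)f\rangle=\Big\langle f,\frac{r^2B^2}{1+r^2B^2}f\Big\rangle .$$

This proves nonnegativity of $P_r$ and monotonicity in $r$.

Let $\Lambda=-\Delta+\nabla V\cdot\nabla$. For $g\in C_c^\infty(\mathbb R^d)$,

$$B^2g=\nabla V\cdot\nabla g-p^{\mathsf T}\nabla^2g\,p .$$

Given $\theta$, this has mean $\Lambda g$ and variance $2\|\nabla^2g\|_{\rm F}^2$. Bochner's formula and convexity give $\mathbb E\|\nabla^2g\|_{\rm F}^2\le\|\Lambda g\|_2^2$, so $\|B^2g\|_2^2\le3\|\Lambda g\|_2^2$. By Cauchy–Schwarz in the spectral representation of $B$,

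$$\begin{aligned}\langle f,r^2\Lambda g\rangle^2=\langle f,r^2B^2g\rangle^2&\le\mathcal D_r(f)\big(r^2\|Bg\|_2^2+r^4\|B^2g\|_2^2\big)\\&\le3\mathcal D_r(f)\big(r^2\|\nabla g\|_2^2+r^4\|\Lambda g\|_2^2\big).\end{aligned}$$

The space $C_c^\infty$ is a core for $\Lambda$ (Bakry et al., 2014, Section 3.2). The inequality between the first and last expressions therefore extends to $g=(1+r^2\Lambda)^{-1}f$. For this $g$, both $\langle f,r^2\Lambda g\rangle$ and the last parenthesis equal $r^2\|\nabla g\|_2^2+\|f-g\|_2^2$. Hence

$$r^2\|\nabla g\|_2^2+\|f-g\|_2^2\le3\mathcal D_r(f). \tag{A.1}$$

The Poincaré inequality gives

$$(\operatorname{Var}_\pi f)^{1/2}\le\|f-g\|_2+C_P^{1/2}\|\nabla g\|_2 .$$

The law of $X$ given $X+rZ$ is $r^{-2}$-strongly log-concave, so its Poincaré constant is at most $r^2$. Consequently

$$\big(\mathbb E\operatorname{Var}(f(X)\mid X+rZ)\big)^{1/2}\le\|f-g\|_2+r\|\nabla g\|_2 .$$

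Both claims follow from (A.1) and Cauchy–Schwarz. ∎

## Appendix B. Proof of Lemma 3

Let $X\sim\pi$ and $Y=\Sigma^{-1/2}X$. We decompose $\psi$ along increasingly noisy observations of $X$, a device from stochastic localization (see Chen and Eldan, 2022). We then bound each piece by the information that the observation carries.

**Step 1: a subgaussian bound outside a small set.** This step is in the spirit of Eldan and Lehec (2014). Let $\beta$ be an independent standard Brownian motion. Let $a_t$ and $\Gamma_t$ be the conditional mean and covariance of $Y$ given $(sY+\beta_s)_{s\le t}$. The conditional law is $t$-strongly log-concave, and $da_t=\Gamma_t\,d\tilde\beta_t$ for a Brownian motion $\tilde\beta$. For isotropic log-concave $Y$, Theorem 61 of Klartag and Lehec (2024) states that

$$\mathbb P\big(\exists s\le t:\|\Gamma_s\|\ge2\big)\le e^{-1/(Ct)}\qquad\text{for }t\le1/(C\log^2d).$$

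Take $t=1/\ell$ with $\ell=C_\kappa q^2\ge2$. Then the event $\mathcal H=\{\sup_{s\le t}\|\Gamma_s\|\le2\}$ has probability at least $1-e^{-\kappa q}$. Strong log-concavity, followed by the exponential supermartingale of $\langle v,a_t\rangle$, gives

$$\mathbb E\big[1_{\mathcal H}e^{\langle v,Y\rangle}\big]\le e^{\ell|v|^2/2}\,\mathbb E\big[1_{\mathcal H}e^{\langle v,a_t\rangle}\big]\le e^{(\ell/2+2/\ell)|v|^2}\le e^{\ell|v|^2}.$$

For a unit vector $u$, take $v=gu/(2\sqrt\ell)$ and average over $g\sim\mathcal N(0,1)$. This yields $\mathbb E[1_{\mathcal H}e^{\langle u,Y\rangle^2/(8\ell)}]\le\sqrt2$.

Let $A_0$ be the set of $x$ for which $\mathbb P(\mathcal H\mid X=x)\ge1/2$ and $\max_i|y_i|\le C_\kappa q$. By Markov's inequality and (2.1),

$$\pi(A_0^c)\le3e^{-\kappa q},\qquad \int_{A_0}e^{\langle u,y\rangle^2/(8\ell)}d\pi\le3\quad\text{for all unit }u. \tag{B.1}$$

**Step 2: the information in one observation.** Let $O=X+rZ$ with an independent $Z\sim\mathcal N(0,I)$. Write $f_r$, $\varphi_r$ and $g_r$ for the densities of $O$, $\mathcal N(0,r^2I)$ and $\mathcal N(0,\Sigma+r^2I)$. The law of $X$ given $O$ has density $e^\iota$ relative to $\pi$, where

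$$\iota=\log\frac{\varphi_r(O-X)}{f_r(O)}.$$

Put $s_i=\sigma_i/(\sigma_i^2+r^2)^{1/2}$, $t_i=(1-s_i^2)^{1/2}$, and

$$I(r)=\frac12\sum_i\log\Big(1+\frac{\sigma_i^2}{r^2}\Big),\qquad \Xi=\sum_is_i^2Y_i^2,$$

$$\zeta=\sum_is_it_iY_iZ_i-\frac\Xi2,\qquad \zeta'=\log\frac{g_r(O)}{f_r(O)}.$$

A direct calculation gives

$$\iota=I(r)+\frac12\sum_i\big[(s_iY_i+t_iZ_i)^2-Z_i^2\big]+\zeta'\le I(r)+\Xi+\zeta+\zeta' .$$

We have $\mathbb Ee^\zeta\le1$ by conditioning on $Y$, and $\mathbb Ee^{\zeta'}=1$. Since $\sum_is_i^2\le2I(r)$, we also have $\Xi\le C_\kappa q^2I(r)$ on $A_0$. With $k(r)=C_\kappa q^2I(r)+2\kappa q$, it follows that

$$\mathbb P\big(X\in A_0,\ \iota>k(r)\big)\le2e^{-\kappa q}. \tag{B.2}$$

Let $\chi=1\{X\in A_0,\ \iota\le k(r)\}$. By (B.1), for every value of $O$ and every unit $u$,

$$\mathbb E\big[e^{\chi\langle u,Y\rangle^2/(8\ell)}\mid O\big]\le1+3e^{k(r)}\le e^{k(r)+2}.$$

Jensen's inequality then gives

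$$\mathbb E[\chi YY^{\mathsf T}\mid O]\preceq8\ell\,(k(r)+2)\,I_d. \tag{B.3}$$

**Step 3: the scales.** Put $r_j=2^jS/d\ge h$, and let $J\ge1$ be minimal with $r_J^2\ge C_P$. Log-concave laws satisfy $C_P\le C\operatorname{tr}\Sigma$ (Kannan et al., 1995; Bobkov, 1999), and $\operatorname{tr}\Sigma\le S^2$. Thus $r_J\le CS$ and $J\le Cq$.

Recall that $\mathcal D=\mathbb E\mathcal D_{\bar r}$ with $\bar r=h/\mathcal E$. We have

$$\mathbb P(r_j\le\bar r<2r_j)=e^{-h/(2r_j)}-e^{-h/r_j}\ge\frac h{6r_j}.$$

Monotonicity of $\mathcal D_r$ therefore gives

$$\sum_{j=0}^J\frac{\mathcal D_{r_j}(f)}{r_j}\le\frac6h\,\mathcal D(f). \tag{B.4}$$

In particular, $\operatorname{Var}_\pi f\le6\mathcal D_{r_J}(f)\le C(S/h)\mathcal D(f)$, which is the last claim of the lemma.

The function $I$ is decreasing and $\int_0^\infty\log(1+\sigma^2/r^2)\,dr\le4\sigma$. Hence

$$\sum_jr_jI(r_j)\le2\int_0^\infty I(r)\,dr\le4S. \tag{B.5}$$

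**Step 4: summing over scales.** With a new independent Brownian motion $\beta'$, set $O_j=X+\beta'_{r_j^2}$ for $0\le j<J$. Let $\chi_j$ be the corresponding indicator from Step 2, and let $\mathcal A$ be the event that all $\chi_j$ equal $1$. Define

$$A=\{x:\mathbb P(\mathcal A\mid X=x)\ge1/2\}\subset A_0 .$$

By (B.1) and (B.2), $\pi(A^c)\le2(3+2J)e^{-\kappa q}\le Cqe^{-\kappa q}$.

Let $\mathcal G_j=\sigma(O_j,\dots,O_{J-1})$. Later observations add only independent noise, so conditioning $X$ on $\mathcal G_j$ is the same as conditioning on $O_j$. Put $\psi_{-1}=\psi(X)$, $\psi_j=\mathbb E[\psi(X)\mid\mathcal G_j]$ for $0\le j<J$, and $\psi_J=0$. The martingale differences $\Delta_j=\psi_{j-1}-\psi_j$, $0\le j\le J$, are orthogonal and sum to $\psi(X)$. By Lemma 1,

$$\mathbb E|\Delta_j|^2\le\mathbb E|\psi(X)-\psi_j|^2\le6\mathcal D_{r_j}(\psi).$$

We also have

$$\mathbb E\big[1_{\mathcal A}\langle Y,\Delta_j\rangle^2\big]\le m_j\,\mathbb E|\Delta_j|^2,$$

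where $m_0=C_\kappa q^2d$ and $m_j=8\ell(k(r_{j-1})+2)$ for $j\ge1$. For $j=0$ this follows from the bound on $|Y|$. For $j\ge1$ it follows from (B.3), because $\Delta_j$ is $\mathcal G_{j-1}$-measurable and $1_{\mathcal A}\le\chi_{j-1}$.

By (B.5), together with $r_0d=S$ and $r_J\le CS$, we have $\sum_jr_jm_j\le C_\kappa q^4S$. The triangle inequality, Cauchy–Schwarz and (B.4) now give

$$\begin{aligned}\int_A\langle y,\psi\rangle^2d\pi&\le2\,\mathbb E\big[1_{\mathcal A}\langle Y,\psi(X)\rangle^2\big]\le2\Big(\sum_{j=0}^J\sqrt{6m_j\mathcal D_{r_j}(\psi)}\Big)^2\\&\le12\Big(\sum_jr_jm_j\Big)\Big(\sum_j\frac{\mathcal D_{r_j}(\psi)}{r_j}\Big)\le C_\kappa q^4\frac Sh\,\mathcal D(\psi).\qquad∎\end{aligned}$$
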